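\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\wJ}{\widetilde J}
\newcommand{\Rt}{\mathcal R_\theta}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}

\begin{document}
\title{Sparse min-max set-membership estimation\\ at a relaxation order logarithmic in the data length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cerone, Lasserre, Piga and Regruto solve polynomial min-max estimation problems in two stages: a semidefinite program produces a polynomial majorant of the worst-case cost, and the majorant is then minimized. Their convergence theorem has no rate and concerns dense relaxations. We prove an error bound for their method, dense or sparse, that is explicit in the data length. The variables lie in a box, the inner feasible sets are nonempty, and the normalized data have degree at most $D$ and are supported on $N$ cliques of at most $w$ variables with the running intersection property. At order $O(D^2w^2\delta^{-1}\log(N/\delta))$, the majorant exceeds in the mean by at most $2\delta$ the worst-case cost of the problem whose constraints are relaxed by $\delta$. No continuity or constraint qualification is needed. If the near-optimal parameters have positive volume, this bounds the error of the final estimate. A variant of the first stage gives a pointwise bound and converges for every compact conditioning set. For sparse certificates, the order $\delta^{-1}\log(N/\delta)$ is optimal in $N$ and $\delta$ jointly.
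\end{abstract}

\section{INTRODUCTION}
Set-membership estimation models measurement errors as unknown but bounded. Choosing one model with the best worst-case performance then leads to a min-max problem. The outer variable is a short parameter vector. The inner variable contains the noise samples, so its dimension grows with the length of the experiment.

Building on \cite{L10,L11}, Cerone, Lasserre, Piga and Regruto \cite{CLPR} approximate the inner value function from above by a sum-of-squares (SOS) program of order $\tau$, and minimize the resulting polynomial. Their main result, Theorem~2, says that the best value found up to order $\tau$ tends to the min-max value. Their Remark~4 leaves error bounds at a fixed order as an open problem. Their examples use hundreds of samples and rely on the sparse relaxations of \cite{WKKM,L06}. To justify such computations one needs to know how the order must grow with the number of samples.

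The rates we know of do not answer this question. The optimal worst-case rate of Putinar's hierarchy for a fixed problem is now known \cite{B26,ZG}, with constants that depend on the constraint system. Rates for generalized moment problems are derived from such degree bounds in \cite{STL}, and min-max relaxations over simple sets are studied in \cite{Bach}. The closest work is that of Korda, Magron and R\'ios-Zertuche \cite{KMR} on sparse minimization. Its estimates involve \L ojasiewicz data of the constraints and a factor exponential in the number of cliques. Outside the SOS framework, Bienstock and Mu\~noz \cite{BM} obtain linear programs of linear size for approximately feasible minimization under bounded treewidth.

In this paper we determine the order required by the sparse two-stage method. As in \cite{BM}, accuracy is measured by a \emph{backward error}, that is, against the problem whose constraints are relaxed by $\delta$. For normalized problems on a box, with nonempty inner feasible sets, degree $D$, and $N$ cliques of size at most $w$ with the running intersection property, we prove the following.
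\begin{itemize}
\item[(i)] The unmodified first stage attains backward error $O(D^2w^2\log(N\tau)/\tau)$ in the mean, with an absolute implied constant. If the near-optimal parameters have positive volume, the final error is bounded explicitly and the whole sequence of values converges (Theorem~\ref{main}).
\item[(ii)] A variant attains the same backward error pointwise, for every compact conditioning set (Theorem~\ref{point}).
\item[(iii)] Sparse certificates need order $\Omega(\delta^{-1}\log(N/\delta))$ in the worst case (Theorem~\ref{lower}).
\end{itemize}
For fixed $\delta$, $w$, $D$ and a bounded number of constraints per clique, the sparse programs therefore have size $N(\log N)^{O(1)}$.

Several ingredients of the proof are known. Splitting a sparse inequality through functions of the shared variables goes back to \cite{GNS}. Jackson kernels are used for SOS bounds in \cite{LS,KMR}, an enlarged box in \cite{BS}, the Chebyshev coefficient norm in \cite{GKV}, and truncated square roots in \cite{ZG}. We smooth a penalized dynamic program with one product kernel. Its messages then cancel exactly, however irregular they are, and each clique contributes only an exponentially small penalty error.

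Section~II states the problem. Section~III analyses the two stages, and Section~IV gives the lower bound. Two technical proofs are in the Appendix.

\section{PROBLEM FORMULATION}
\subsection{General min-max formulation}
After scaling, let $\theta\in\Rt=[-1,1]^\ell$ and $\alpha\in[-1,1]^T$. Given a polynomial $J$ and a finite set $\cD$ of polynomials, define for $\delta\ge0$
\[
\wJ^{\delta}(\theta)=\max\{J(\theta,\alpha):\ \alpha\in[-1,1]^T,\ d(\theta,\alpha)\ge-\delta\ \ \forall d\in\cD\},\qquad \wJ=\wJ^0 .
\]
For a nonempty compact set $\cM\subseteq\Rt$, the problem and its relaxed counterpart are
\[
\textbf{P1:}\quad J^*=\inf_{\theta\in\cM}\wJ(\theta),\qquad J^*(\delta)=\inf_{\theta\in\cM}\wJ^\delta(\theta).
\]

\begin{assumption}\label{a1}
For every $\theta\in\Rt$, the maximum defining $\wJ(\theta)$ is over a nonempty set.
\end{assumption}

\begin{assumption}\label{a2}
There are sets $I_1,\dots,I_N$ covering $\{1,\dots,T\}$, with $\ell+|I_t|\le w$, such that $J=\sum_tJ_t$ and $\cD=\bigcup_t\cD_t$. Here $J_t$ and the members of $\cD_t$ depend only on the \emph{clique} $(\theta,\alpha_{I_t})$ and have degree at most $D$, with $D\ge1$. For each $t\ge2$ there is $\pi(t)<t$ such that
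\[
Z_t:=I_t\cap(I_1\cup\dots\cup I_{t-1})\subseteq I_{\pi(t)} .
\]
\end{assumption}

The last condition is the running intersection property. Every problem satisfies Assumption~\ref{a2} with $N=1$ and $w=\ell+T$.

Let $\|f\|$ be the sum of the absolute values of the coefficients of $f$ in the Chebyshev basis $T_\beta(x)=\prod_iT_{\beta_i}(x_i)$. This norm is submultiplicative. It is at least the supremum of $|f|$ on the unit box, and at most the sum of the absolute monomial coefficients. The last assumption only fixes units.

\begin{assumption}\label{a3}
$\|d\|\le1$ for all $d\in\cD$, and the numbers $c_t=\|J_t\|$ satisfy $\sum_tc_t\le1$.
\end{assumption}

Assumptions~\ref{a1}--\ref{a3} hold throughout, and $\log$ is the natural logarithm. Thus $|\wJ^\delta|\le1$. By compactness, each $\wJ^\delta$ is upper semicontinuous and $\wJ^\delta\downarrow\wJ$ pointwise as $\delta\downarrow0$. With $\varphi$ the uniform probability measure on $\Rt$, it follows that
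\begin{equation}\label{sens}
J^*(\delta)\downarrow J^*,\qquad \omega(\delta):=\int(\wJ^\delta-\wJ)\,d\varphi\downarrow0 .
\end{equation}
These quantities describe the sensitivity of the problem and do not involve any SOS program.

\subsection{Conditional central estimation}
Consider a polynomial errors-in-variables model with $n_a$ output lags and $n_b$ input lags, with its parameters in a known box. For the Euclidean Chebyshev center, $\alpha$ consists of a competing parameter $\theta_\nu$ and all the noise samples, and $J$ is a multiple of $|\theta-\theta_\nu|^2$. Each model equation gives two members of $\cD$. Sliding windows of samples are cliques, with $w=2\ell+n_a+n_b+2$, and $N$ is the number of equations. The function $\wJ^\delta$ is the worst-case squared error over the models that satisfy each normalized equation up to a residual $\delta$.

\subsection{Robust conditional projection estimation}
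In robust least squares, $J_t$ is the $t$-th squared regression error and $\cD$ describes the noise bounds. For bounded data, Assumption~\ref{a3} amounts to using the mean squared error, up to a factor independent of $N$. If the noise bounds are imposed sample by sample, the same windows are cliques.

\section{A semidefinite relaxation approach}
\subsection{Polynomial approximation of the function $\wJ(\theta)$}
Write $x$ for the variables of clique $t$. Let $\cQ^t_\tau$ be the cone of polynomials
\[
\sigma_0+\sum_i\sigma_i\,(1-x_i^2)+\sum_{d\in\cD_t}\sigma_d\,d,
\]
where the $\sigma$'s are SOS in $x$ and each term has degree at most $2\tau$. Put $\cQ_\tau=\sum_t\cQ_\tau^t$. The two stages are
\begin{equation}\label{sdp}
\inf\Big\{\int p\,d\varphi:\ p\in\mathbb R[\theta],\ \deg p\le2\tau,\ p-J\in\cQ_\tau\Big\}
\end{equation}
and, for a solution $p_\tau$ of \eqref{sdp},
\[
\textbf{P3:}\quad J_\tau^*=\min_{\theta\in\cM}p_\tau(\theta).
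\]
Every feasible $p$ satisfies $p\ge\wJ$ on $\Rt$. Program \eqref{sdp} is the sparse form of the first stage of \cite{CLPR}, with the bounds on $\alpha$ listed among the constraints. Its semidefinite blocks have size at most $\binom{w+\tau}{w}$. The \emph{dense} form allows all multipliers to depend on all variables, which enlarges $\cQ_\tau$.

We construct good feasible points from the following kernel.

\begin{lemma}\label{kernel}
Let $R\ge1$ and let $k,m\ge1$ be integers. There are a set $\Xi\subset[-1,1]$ of at most $(k+1)m$ points and explicit univariate polynomials $\kappa_\xi$, $\xi\in\Xi$, of degree at most $(k+1)(m-1)$, such that $\kappa_\xi\ge0$ on $[-R,R]$, $\sum_\xi\kappa_\xi=1$, and
\[
\sum_{\xi\in\Xi}\kappa_\xi(x)(x-\xi)^{2k}\le(4R/m)^{2k}\qquad(-1\le x\le1).
\]
\end{lemma}

Given $\delta\in(0,1/2]$, we use it with
\begin{equation}\label{par}
\eta=\delta/10,\quad R=\sqrt{6w},\quad k=\lceil\log_4(4N/\eta)\rceil,\quad m=\lceil40D^2w/\eta\rceil .
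\end{equation}
For vectors, write $\kappa_\xi(x)=\prod_i\kappa_{\xi_i}(x_i)$. For real numbers $b=(b_\xi)_{\xi\in\Xi^\ell}$, set
\[
P_b(\theta)=2\eta+\sum_{\xi\in\Xi^\ell}b_\xi\,\kappa_\xi(\theta).
\]

\begin{lemma}\label{cert}
There is an absolute constant $C\ge2$ with the following property. Let $\ell\ge0$, $0<\delta\le1/2$ and
\begin{equation}\label{order}
\tau\ge C D^2w^2\delta^{-1}\log(N/\delta).
\end{equation}
\begin{itemize}
\item[(i)] If $b_\xi\ge\wJ^{3\eta}(\xi)$ for all $\xi$, then $P_b$ is feasible for \eqref{sdp}.
\item[(ii)] If $a\ge0$, $c\in\mathbb R$ and $b_\xi\le\wJ^a(\xi)+c$ for all $\xi$, then $P_b\le\wJ^{a+\eta}+c+4\eta$ on $\Rt$.
\end{itemize}
In particular, taking $b_\xi=\wJ^{3\eta}(\xi)$, some feasible $P$ satisfies $P\le\wJ^{4\eta}+4\eta\le\wJ^\delta+\delta$ on $\Rt$.
\end{lemma}

Both lemmas are proved in the Appendix. From now on, let
\[
\delta_\tau=CD^2w^2\,\frac{\log(N\tau)}{\tau},
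\]
and consider orders $\tau\ge2$ for which $\delta_\tau\le1/2$. Since $\delta_\tau\ge1/\tau$, condition \eqref{order} holds with $\delta=\delta_\tau$.

\begin{theorem}\label{main}
Let $p_\tau$ be feasible for \eqref{sdp}, sparse or dense, with objective value within $\delta_\tau$ of the infimum. Let $\theta_\tau$ solve \textbf{P3}. Then
\begin{equation}\label{L1}
\int|p_\tau-\wJ|\,d\varphi\le\omega(\delta_\tau)+2\delta_\tau .
\end{equation}
For every $s>0$ such that $A_s=\{\theta\in\cM:\wJ(\theta)\le J^*+s\}$ has positive measure,
\begin{equation}\label{val}
J^*\le\wJ(\theta_\tau)\le J^*_\tau\le J^*+s+\frac{\omega(\delta_\tau)+2\delta_\tau}{\varphi(A_s)} .
\end{equation}
Suppose that $\varphi(A_s)>0$ for all $s>0$, as is the case when $\cM$ is the closure of its interior. Then the whole sequences $J_\tau^*$ and $\wJ(\theta_\tau)$ converge to $J^*$. If also $\wJ$ is continuous on $\cM$, every accumulation point of $(\theta_\tau)$ solves \textbf{P1}.
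\end{theorem}
\begin{IEEEproof}
The polynomial $P$ of Lemma~\ref{cert} is feasible in both forms of \eqref{sdp}. Hence
\[
\int p_\tau\,d\varphi\le\int\wJ^{\delta_\tau}d\varphi+2\delta_\tau .
\]
Since $p_\tau\ge\wJ$, this gives \eqref{L1} and the first two inequalities in \eqref{val}. The minimum of $p_\tau$ on $\cM$ is at most its mean on $A_s$. That mean is at most $J^*+s+\varphi(A_s)^{-1}\int(p_\tau-\wJ)\,d\varphi$, which proves \eqref{val}.

Convergence follows from \eqref{sens} by letting $\tau\to\infty$ and then $s\downarrow0$. The claim about accumulation points follows from $\wJ(\theta_\tau)\to J^*$. Finally, $\{\theta\in\cM:\wJ(\theta)<J^*+s\}$ is nonempty and relatively open in $\cM$. If $\cM$ is the closure of its interior, this set contains a ball.
\end{IEEEproof}

\begin{remark}
The proof of \cite[Theorem 2]{CLPR} also needs $\varphi(A_s)>0$, which it infers from relative openness. That step is not available when $\cM$ has empty interior, for instance for a lower-dimensional model class.
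\end{remark}

A variant of the first stage removes the volume condition. Let $\delta=\delta_\tau$ in \eqref{par}. For each $\xi\in\Xi^\ell$, solve \eqref{sdp} to accuracy $\eta$ with two changes: replace $\varphi$ by the Dirac measure at $\xi$, and replace each $d\in\cD$ by $(d+3\eta)/(1+3\eta)$. Let $b_\xi$ be the objective value of the feasible point obtained, and put $\widehat p_\tau=P_b$. This takes $O(\tau)^\ell$ independent programs, none of which involves $\cM$.

\begin{theorem}\label{point}
The polynomial $\widehat p_\tau$ is feasible for \eqref{sdp}, and
\begin{equation}\label{sand}
\wJ\le\widehat p_\tau\le\wJ^{\delta_\tau}+\delta_\tau\qquad\text{on }\Rt .
\end{equation}
For every nonempty compact $\cM\subseteq\Rt$ and every minimizer $\widehat\theta_\tau$ of $\widehat p_\tau$ on $\cM$,
\begin{equation}\label{back}
J^*\le\wJ(\widehat\theta_\tau)\le\min_{\cM}\widehat p_\tau\le J^*(\delta_\tau)+\delta_\tau\longrightarrow J^* .
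\end{equation}
If $\wJ$ is continuous on $\cM$, every accumulation point of $(\widehat\theta_\tau)$ solves \textbf{P1}.
\end{theorem}
\begin{IEEEproof}
The modified constraints satisfy Assumptions~\ref{a1}--\ref{a3} and have value function $\wJ^{3\eta}$. Thus $b_\xi\ge\wJ^{3\eta}(\xi)$. Relaxing them by $4\eta$ relaxes the original constraints by $3\eta+4\eta(1+3\eta)\le9\eta$. The last assertion of Lemma~\ref{cert}, applied to the modified constraints, gives
\[
b_\xi\le\wJ^{9\eta}(\xi)+5\eta .
\]
Now apply parts (i) and (ii) to the original constraints. They show that $\widehat p_\tau$ is feasible and at most $\wJ^{10\eta}+9\eta$. This proves \eqref{sand}. The remaining claims follow by taking infima over $\cM$ and using \eqref{sens}.
\end{IEEEproof}

An error bound for the uncertainty set turns these backward errors into ordinary ones.

\begin{corollary}\label{forward}
Suppose that the constraints do not involve $\theta$, and let $\mathcal S\subseteq[-1,1]^T$ be the set they define. Suppose that there are $c_0\ge0$ and $\gamma\in(0,1]$ such that, for all $\delta\in(0,1/2]$, every $\alpha\in[-1,1]^T$ with $d(\alpha)\ge-\delta$ for all $d\in\cD$ lies within sup-norm distance $c_0\delta^\gamma$ of $\mathcal S$. Then
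\[
\int|p_\tau-\wJ|\,d\varphi\le(c_0D^2+2)\delta_\tau^\gamma,\qquad
\sup_{\Rt}|\widehat p_\tau-\wJ|\le(c_0D^2+1)\delta_\tau^\gamma .
\]
If a solution $\theta^*$ of \textbf{P1} satisfies $\varphi\{\theta\in\cM:|\theta-\theta^*|_\infty\le r\}\ge c_*r^\ell$ for some $c_*>0$ and all $r\in(0,1]$, then also
\[
J_\tau^*-J^*\le\Big(D^2+\frac{c_0D^2+2}{c_*}\Big)\delta_\tau^{\gamma/(\ell+1)} .
\]
\end{corollary}
\begin{IEEEproof}
By \eqref{lip} in the Appendix, $J$ is $D^2$-Lipschitz for the sup norm on the box. Hence $\wJ$ is $D^2$-Lipschitz, and $\wJ^\delta\le\wJ+c_0D^2\delta^\gamma$. Use \eqref{L1} and \eqref{sand}, and then \eqref{val} with $s=D^2\delta_\tau^{\gamma/(\ell+1)}$.
\end{IEEEproof}

If all noise samples lie in copies of one set with a fixed description, the \L ojasiewicz inequality for that set supplies $c_0$ and $\gamma$ independently of $N$.

\begin{remark}
If the sets $I_t$ are pairwise disjoint, as in static robust least squares, Theorem~\ref{main} holds with $N$ replaced by $1$ in $\delta_\tau$. To see this, apply Lemma~\ref{cert} to each nonzero $J_t/c_t$ with its own constraints, and add the resulting polynomials with weights $c_t$.
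\end{remark}

\subsection{Solution to problem \textbf{P3} via SDP relaxation}
When $\cM$ is the feasible parameter set, its description is as long as the data record. The value of the second stage can nevertheless be approximated at an order polylogarithmic in $N$.

Let $\cM$ be the projection on $\theta$ of the set of points $(\theta,\zeta)$ in a unit box at which all members of a finite family $\mathcal G$ are nonnegative. Assume that $\mathcal G$ satisfies the conditions on constraints in Assumptions~\ref{a2} and \ref{a3}, with the same $N,w,D$. Let $\cM^\delta$ be obtained by relaxing these constraints by $\delta$, and let $\cQ_s(\mathcal G)$ be their sparse cone of order $s$.

\begin{prop}
Let $p$ be $p_\tau$ or $\widehat p_\tau$, and put $\lambda_s=\sup\{\lambda:p-\lambda\in\cQ_s(\mathcal G)\}$. There is $C'$, depending only on $w$ and $D$, such that for $s\ge C'\tau^{3\ell+4}$,
\[
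\inf_{\cM^{\delta_\tau}}\wJ-\delta_\tau\le\min_{\cM^{\delta_\tau}}p-\delta_\tau\le\lambda_s\le\min_{\cM}p .
\]
\end{prop}
\begin{IEEEproof}
Only the middle inequality needs proof. We have $p+1\ge0$ on $\Rt$ and $\int(p+1)\,d\varphi\le3$. Expansion in Legendre polynomials gives
\[
\sup(p+1)^2\le(2\tau+1)^{2\ell}\int(p+1)^2d\varphi ,
\]
so $\sup(p+1)\le3(2\tau+1)^{2\ell}$. There are at most $(2\tau+1)^\ell$ Chebyshev coefficients of $p+1$, each bounded by $2^\ell$ times this supremum. Thus
\[
\|p\|\le B:=1+3\cdot2^\ell(2\tau+1)^{3\ell}.
\]
Apply Lemma~\ref{cert} with no outer parameter, inner variable $(\theta,\zeta)$, objective $-p/B$, degree $\max\{D,2\tau\}$ and accuracy $\delta_\tau/B$. It gives a constant $P$ with $p+BP\in\cQ_s(\mathcal G)$ and $-BP\ge\min_{\cM^{\delta_\tau}}p-\delta_\tau$. The order required is $O(\tau^{3\ell+4})$, because $1/\delta_\tau\le\tau$ and $\log(N\tau)\le\tau$.
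\end{IEEEproof}

This proposition concerns the value of \textbf{P3}. We do not analyse the extraction of a minimizer from its relaxation.

\section{A worst-case example}
Fix $N\ge2$ and $0<h\le1/2$. The inner variables are $s_1,\dots,s_N$ and $z_1,\dots,z_{N-1}$. Clique $t$ consists of $\theta$, $z_{t-1}$, $s_t$ and $z_t$, with $z_0$ and $z_N$ omitted. Take
\begin{equation}\label{chain}
J=\tfrac12(s_1-s_N),\qquad
\cD_t=\big\{\tfrac12(s_t^2-1),\ \tfrac12(s_tz_{t-1}-h),\ \tfrac12(s_tz_t-h)\big\},
\end{equation}
omitting the constraints that contain $z_0$ or $z_N$. Assumptions~\ref{a1}--\ref{a3} hold with $D=2$ and $w=\ell+3$. The constraints force $s_1=\dots=s_N=\pm1$, so $\wJ=0$.

The proof below reduces a certificate to a polynomial approximation of the sign function on two intervals. That approximation problem is classical; see \cite{EY}.

\begin{theorem}\label{lower}
For problem \eqref{chain}, every $p$ feasible for the sparse program \eqref{sdp} satisfies
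\begin{equation}\label{lb}
p(\theta)\ge\min\Big\{\frac12,\ \frac{N-1}{6}\,e^{-6\tau h}\Big\}\qquad\text{for all }\theta\in\Rt .
\end{equation}
In particular, let $0<\delta\le1/100$ and $h=3\delta$. If $p(\theta)\le\wJ^\delta(\theta)+2\delta$ at even one point of $\Rt$, then
\[
\tau\ge\frac{\log(N/\delta)}{72\,\delta}.
\]
\end{theorem}
\begin{IEEEproof}
Fix $\theta$ and put $b=p(\theta)\ge0$. We may assume $b\le1/2$. The certificate reads $b-J=\sum_tq_t$, where $q_t(z_{t-1},s_t,z_t)$ has degree at most $2\tau$ and is nonnegative under the constraints of clique $t$. For $1\le t<N$, define
\[
Y_t=\tfrac12s_1+q_1+\dots+q_t=b+\tfrac12s_N-q_{t+1}-\dots-q_N .
\]
The two expressions share only the variable $z_t$. Hence $Y_t$ is a polynomial in $z_t$ alone.

For $\epsilon=\pm1$, let $X_\epsilon=\epsilon[h,1]$. Setting all $s_t=\epsilon$ shows that, for $z,z'\in X_\epsilon$,
\[
Y_1(z)\ge\epsilon/2,\qquad Y_t(z')\ge Y_{t-1}(z)\quad(2\le t<N),\qquad Y_{N-1}(z)\le\epsilon/2+b .
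\]
The intervals $Y_t(X_\epsilon)$ therefore lie in increasing order inside $[\epsilon/2,\epsilon/2+b]$. Their lengths sum to at most $b$. So for some $t$, the lengths of $Y_t(X_1)$ and $Y_t(X_{-1})$ sum to at most $2b/(N-1)$.

For this $t$, the polynomial $W(z)=Y_t(z)-Y_t(-z)$ is odd. On $[h,1]$ it is at least $1-b\ge1/2$, and its oscillation is at most $2b/(N-1)$. Let $a$ be the midpoint of its range there. Then
\[
|W/a-1|\le\frac{2b}{N-1}\le1\qquad\text{on }[h,1].
\]
Write $1-W(z)^2/a^2=G(z^2)$. We have $\deg G\le2\tau$, $G(0)=1$, and $|G|\le6b/(N-1)$ on $[h^2,1]$. Chebyshev's extremal inequality gives
\[
1\le\frac{6b}{N-1}\,T_{2\tau}\Big(\frac{1+h^2}{1-h^2}\Big)
\le\frac{6b}{N-1}\Big(\frac{1+h}{1-h}\Big)^{2\tau}
\le\frac{6b}{N-1}\,e^{6\tau h}.
\]
This proves \eqref{lb}.

Now let $h=3\delta$. The constraints relaxed by $\delta$ still force all $s_t$ to have the same sign, with $s_t^2\ge1-2\delta$. Thus $\wJ^\delta\le\delta$, and the hypothesis gives $p(\theta)\le3\delta$. By \eqref{lb},
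\[
e^{18\tau\delta}\ge\frac{N-1}{18\delta}\ge\frac{N}{36\delta}\ge(N/\delta)^{1/4},
\]
where the last step uses $N/\delta\ge200$.
\end{IEEEproof}

Consequently, the dependence of \eqref{order} on $(N,\delta)$ is optimal for each of \eqref{L1}, \eqref{sand} and \eqref{back}, when sparse certificates are used and $N\ge2$.

Two other choices of $h$ are informative. With $h=1/2$, the family satisfies the error bound of Corollary~\ref{forward} with $\gamma=1$ and an absolute constant $c_0$, yet an error below $1/2$ needs order $\Omega(\log N)$. With $N\ge5$, $\tau$ fixed and $h$ small enough, the error is at least $1/2$. Hence no bound on $J_\tau^*-J^*$ that tends to zero can depend on $N,w,D,\tau$ alone, and a sensitivity term such as $\omega$ is unavoidable.

\section{CONCLUSIONS}
For normalized min-max problems on a box, with nonempty inner feasible sets, bounded degree, and bounded cliques with the running intersection property, the sparse first stage of \cite{CLPR} reaches backward error $\delta$ at worst-case order $\Theta(\delta^{-1}\log(N/\delta))$. For the original method the guarantee holds in the mean, and it passes to the estimate under a volume condition. For the variant it holds pointwise and for every compact conditioning set. The lower bound concerns sparse certificates only. We do not claim that the factor $D^2w^2$ or the exponents in Corollary~\ref{forward} are optimal.

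\appendix
\subsection*{Proof of Lemma \ref{kernel}.}
Let
\[
F(u)=\Big(\frac{\sin(mu/2)}{m\sin(u/2)}\Big)^2 .
\]
This is an even trigonometric polynomial of degree $m-1$ with mean $1/m$. Let $H=F^{k+1}$, of degree $n=(k+1)(m-1)$, and let $\bar H$ be its mean.

Since $F(u)\ge1-m^2u^2/12$, we have $H(u)\ge1-(k+1)m^2u^2/12$ for $|u|\le2/(m\sqrt{k+1})$. Integrating over this interval gives $\bar H\ge1/(2m\sqrt{k+1})$. Also $H(u)\sin^{2k}(u/2)\le m^{-2k}F(u)$. Therefore
\begin{equation}\label{mom}
\frac{1}{2\pi\bar H}\int_{-\pi}^{\pi}H(u)\sin^{2k}(u/2)\,du\le2\sqrt{k+1}\,m^{-2k}\le(2/m)^{2k}.
\end{equation}

Put $L=n+k+1=(k+1)m$ and $u_j=2\pi j/L$ for $0\le j<L$. Averaging over any translate of these nodes is exact for trigonometric polynomials of degree at most $n+k$. Define polynomials of degree at most $n$ by
\[
\kappa_j(R\cos\psi)=\frac{H(\psi-u_j)+H(\psi+u_j)}{2L\bar H}.
\]
They are nonnegative on $[-R,R]$ and sum to $1$. Let $\xi_j$ be the point of $[-1,1]$ nearest to $R\cos u_j$. For $x=R\cos\psi\in[-1,1]$ and either sign,
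\[
|x-\xi_j|\le R|\cos\psi-\cos u_j|\le2R\,|\sin((\psi\pm u_j)/2)| .
\]
Exactness and \eqref{mom} now give the moment bound. Finally, add together the polynomials that have the same node $\xi_j$. \hfill$\Box$

\subsection*{Proof of Lemma \ref{cert}.}
We use two classical facts \cite{PR}. A univariate polynomial of degree $n$ that is nonnegative on $[-r,r]$ equals $\sigma_0+\sigma_1(1-x^2/r^2)$. One that is nonnegative on $[0,\infty)$ equals $\sigma_0+\sigma_1x$. In both cases $\sigma_0,\sigma_1$ are SOS and the terms have degree at most $n+1$.

In Steps 1--4 we fix a clique $t$ with variables $x$, and write $\cQ^t=\bigcup_\tau\cQ^t_\tau$. Degrees are counted in Step~6.

\emph{Step 1: two properties of the norm.} Let $U_j$ be the Chebyshev polynomials of the second kind, with $U_{-1}=0$. We have
\[
1\pm T_\beta=\tfrac12(1\pm T_\beta)^2+\tfrac12\sum_i(1-x_i^2)\,U_{\beta_i-1}(x_i)^2\prod_{l<i}T_{\beta_l}(x_l)^2 .
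\]
It follows that
\begin{equation}\label{unit}
\|u-1\|\le1\quad\Longrightarrow\quad u\in\cQ^t_{\deg u}.
\end{equation}
Next, for scalars $x$ and $|\xi|\le1$, the divided difference
\[
\frac{T_j(x)-T_j(\xi)}{x-\xi}=U_{j-1}(\xi)+2\sum_{i=1}^{j-1}U_{j-1-i}(\xi)\,T_i(x)
\]
has norm at most $j^2$. Change one coordinate at a time. For any polynomial $f$ of degree at most $D$, in any number of variables, and any $\xi$ in the unit box, this gives polynomials $g_i$ of degree less than $D$ with
\begin{equation}\label{lip}
f(x)-f(\xi)=\sum_i(x_i-\xi_i)\,g_i(x),\qquad\sum_i\|g_i\|\le D^2\|f\| .
\end{equation}

\emph{Step 2: multiplication by the kernel.} For a set $I$ of variables of the clique, let $h_I=\prod_{i\in I}(1-x_i^2/R^2)$. Then $\|h_I-1\|\le e^{1/6}-1\le1/5$. By Lemma~\ref{kernel},
\[
\kappa_\xi(x)=\sum_I\sigma_Ih_I\qquad\text{with }\sigma_I\text{ SOS}.
\]
Let $\mathcal C$ be the convex cone generated by
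\begin{itemize}
\item the products $\sigma u$, with $\sigma$ SOS and $\|u-1\|\le1/4$;
\item the polynomials $d+\eta$, with $d\in\cD_t$.
\end{itemize}
We claim that
\begin{equation}\label{mult}
\kappa_\xi\,\mathcal C\subseteq\cQ^t .
\end{equation}
For the first kind of generator, $\|h_Iu-1\|\le1/2$, so \eqref{unit} applies.

For the second kind, truncate the binomial series of $\sqrt{1+(h_I-1)}$ at order $j=\lceil\log_5(2/\eta)\rceil$, and call the result $S$. The binomial coefficients have modulus at most $1$. The tail thus has norm at most $5^{-j}/4$, while $S$ and the full series have norm at most $5/4$. Hence $\|h_I-S^2\|\le5^{-j}\le\eta/2$. Now
\[
h_I(d+\eta)=S^2d+\eta\big[h_I+(h_I-S^2)\,d/\eta\big],
\]
and the bracket is within $1/5+1/2$ of $1$ in norm. By \eqref{unit}, this proves \eqref{mult}.

\emph{Step 3: an inequality at each node.} For a node $\xi$ of the clique, set
\[
\rho_\xi(x)=4D^4\eta^{-2}|x-\xi|^2,
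\]
where $|\cdot|$ is the Euclidean norm. Let $\|f\|\le1$, $\deg f\le D$ and $\Delta=f(x)-f(\xi)$. With $g_i$ as in \eqref{lip}, put $u=1-\sum_ig_i^2/(4D^4)$. Then $\|u-1\|\le1/4$, and
\[
\eta^2\rho_\xi-\Delta^2=\eta^2u\rho_\xi+\Big[|x-\xi|^2\sum_ig_i^2-\Delta^2\Big]\in\mathcal C,
\]
because the bracket is SOS by Lagrange's identity. Therefore
\[
\frac\eta2(1+\rho_\xi)-\Delta=\frac{(\eta-\Delta)^2+\eta^2\rho_\xi-\Delta^2}{2\eta}\in\mathcal C .
\]
The polynomial $1+r^k-(1+r)/2$ is nonnegative for $r\ge0$. It thus becomes SOS on substituting $r=\rho_\xi$. We obtain
\begin{equation}\label{loc}
\eta(1+\rho_\xi^k)-f(x)+f(\xi)\in\mathcal C .
\end{equation}

Call $\xi$ \emph{bad} if $d(\xi)<-3\eta$ for some $d\in\cD_t$. For such $\xi$ and $d$,
\[
\eta(\rho_\xi^k-1)=\big[\eta(1+\rho_\xi^k)-d(x)+d(\xi)\big]+\big[d(x)+\eta\big]+\big[-d(\xi)-3\eta\big]\in\mathcal C .
\]
Define $f_t(\xi)=J_t(\xi)-2$ at bad nodes and $f_t(\xi)=J_t(\xi)$ at the others. Apply \eqref{loc} to $J_t/c_t$ if $c_t>0$, and multiply by $c_t$. At bad nodes, add $2(\rho_\xi^k-1)$. Since $c_t\eta\le1$, at every node we get
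\begin{equation}\label{node}
f_t(\xi)-J_t(x)+c_t\eta+3\rho_\xi^k\in\mathcal C .
\end{equation}

\emph{Step 4: averaging.} For a function $f$ on the nodes, let $\cK f(x)=\sum_\xi f(\xi)\kappa_\xi(x)$. The univariate kernel sums to $1$, so $\cK f$ involves only the variables on which $f$ depends. It is also unchanged if $f$ is regarded as a function of more variables.

For at most $w$ variables $a_i$, the polynomial
\[
w^{k-1}\sum_ia_i^{2k}-\Big(\sum_ia_i^2\Big)^k
\]
is SOS. Indeed, let $e_j=\sum_ia_i^{2j}$. Then $we_{j+1}-e_1e_j$ is a nonnegative multiple of $e_{j+1}$ plus the SOS polynomial $\sum_{i<l}(a_i^2-a_l^2)(a_i^{2j}-a_l^{2j})$, and the claim follows by induction.

Take $a_i=x_i-\xi_i$, multiply by $\kappa_\xi$, and sum over $\xi$, using \eqref{mult}. Each sum $\sum_\xi\kappa_\xi(x)(x_i-\xi_i)^{2k}$ is univariate, so its bound in Lemma~\ref{kernel} has a certificate with the constraint $1-x_i^2$. By \eqref{par}, we conclude that
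\begin{equation}\label{tail}
\mu-\sum_\xi\kappa_\xi\rho_\xi^k\in\cQ^t,\qquad
\mu:=\Big(\frac{8D^2R\sqrt w}{\eta m}\Big)^{2k}\le4^{-k}\le\frac{\eta}{4N}.
\end{equation}
Multiply \eqref{node} by $\kappa_\xi$, sum over $\xi$, and add three times the polynomial in \eqref{tail}. This yields
\begin{equation}\label{clique}
\cK f_t-J_t+c_t\eta+3\mu\in\cQ^t .
\end{equation}

\emph{Step 5: joining the cliques.} Put $Z_1=\emptyset$. For $t=N,\dots,1$, define functions on the nodes by
\[
F_t=f_t+\sum_{t':\,\pi(t')=t}V_{t'},\qquad V_t=\max_{\alpha_{I_t\setminus Z_t}}F_t .
\]
By Assumption~\ref{a2}, $F_t$ depends only on clique $t$, and $V_t$ only on $(\theta,\alpha_{Z_t})$. Moreover,
\[
V_t-F_t\ge0,\qquad\sum_t(V_t-F_t)=V_1-\sum_tf_t .
\]
By \eqref{mult}, $\cK(V_t-F_t)\in\cQ^t$. Add these $N$ polynomials to the $N$ polynomials in \eqref{clique}. Since $\eta\sum_tc_t+3N\mu\le2\eta$, we find
\begin{equation}\label{sum}
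\cK V_1+2\eta-J\in\sum_t\cQ^t .
\end{equation}

Fix $\xi\in\Xi^\ell$. Choose maximizers successively for $t=1,\dots,N$. The variables in $I_t\setminus Z_t$ are new at step $t$, so this produces $\alpha\in\Xi^T$ with $V_1(\xi)=\sum_tf_t(\xi,\alpha)$. If no clique is bad at $(\xi,\alpha)$, this sum is at most $\wJ^{3\eta}(\xi)$. Otherwise it is at most $1-2=-1\le\wJ^{3\eta}(\xi)$.

Under the hypothesis of (i) we thus have $b_\xi\ge V_1(\xi)$. Adding $\sum_\xi(b_\xi-V_1(\xi))\kappa_\xi(\theta)\in\cQ^1$ to \eqref{sum} gives $P_b-J\in\sum_t\cQ^t$.

\emph{Step 6: degrees.} Each term $\sigma_Ih_I$ in Step~2 has degree at most $w(k+1)m$. The elements of $\mathcal C$ used above have representations of degree $O(k+D)$. The conversions in Step~2 add $O(D+w\log(1/\eta))$. The univariate certificates in Step~4 have degree at most $(k+1)m+2k$. Every term therefore has degree
\[
O(wkm)=O\big(D^2w^2\delta^{-1}\log(N/\delta)\big),
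\]
with an absolute implied constant. This proves (i).

\emph{Step 7: the upper bound.} Fix $\theta\in\Rt$. The numbers $\kappa_\xi(\theta)$, $\xi\in\Xi^\ell$, form a probability vector. By the estimate \eqref{tail} in the variables $\theta$ alone, the nodes with $|\theta-\xi|>\eta/(2D^2)$ have total weight at most $\mu$. At those nodes, $\wJ^a(\xi)\le\wJ^{a+\eta}(\theta)+2$.

At the other nodes, \eqref{lip} shows that replacing $\xi$ by $\theta$ changes $J$ and each constraint by at most $\eta$. Hence $\wJ^a(\xi)\le\wJ^{a+\eta}(\theta)+\eta$ there. Averaging gives
\[
P_b(\theta)\le\wJ^{a+\eta}(\theta)+c+3\eta+2\mu\le\wJ^{a+\eta}(\theta)+c+4\eta ,
\]
which proves (ii). \hfill$\Box$

\end{document}
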